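\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\title{A sharp trade-off between speed and nonexpansiveness\\
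in computing Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how fast an explicit method can solve a monotone game if
its output must depend on the starting point in a Lipschitz way. We consider
all deterministic coordinate-free methods in high dimension. They may be
adaptive, have unlimited memory, and use derivatives of every order. For games
with condition number $\kappa$, the number of queries needed to reduce the
error by a factor $\eps$ with Lipschitz constant $\Lambda\ge1$ is of order
\[
\kappa\ln(1/\eps)+\kappa^2\,\frac{\ln^2(1/\eps)}{\ln(\Lambda/\eps)},
\]
and the leading constant is $1/2$ when the second term dominates. Thus
nonexpansiveness costs a full factor $\kappa$, and every method as fast as the
extragradient method is exponentially sensitive. We also prove that plain
gradient descent-ascent has exactly the best contraction factor among all these
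methods, and that no explicit gradient adjustment with the correct zeros is
uniformly cocoercive on monotone games. For convex minimization, the same
complexity holds with $\sqrt\kappa$ in place of $\kappa$.
\end{abstract}

\noindent\textbf{MSC (2020):} 47H05, 47H09, 65K15, 90C60, 91A10

\section{Introduction}

Many problems in engineering and machine learning take the form of a two-player
Nash game. Given losses $f$ and $g$ on $\R^m\times\R^n$, one seeks a Nash
equilibrium (NE), that is, a point $w_*=(x_*,y_*)$ with
\[
f(x_*,y_*)=\min_x f(x,y_*),\qquad g(x_*,y_*)=\min_y g(x_*,y).
\]
Suppose that the game gradient $F=(\partial_xf,\partial_yg)$ is $\mu$-strongly
monotone and $L$-Lipschitz, and let $\kappa=L/\mu$. The simplest method is
gradient descent-ascent (GDA),
\[
w_{k+1}=w_k-\eta F(w_k).
\]
For $\eta=\mu/L^2$, this map is a contraction with factor
$\sqrt{1-\kappa^{-2}}$, and it reduces the error by a factor $\eps$ in
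$O(\kappa^2\ln(1/\eps))$ steps. Its slowness is caused by rotation, as the game
$f=-g=\frac\mu2(x^2-y^2)+\nu xy$ with $\nu\gg\mu$ shows. Several methods
correct for this rotation. The extragradient method
\cite{Korpelevich,Tseng95} needs only $O(\kappa\ln(1/\eps))$ evaluations of
$F$. Competitive gradient descent (CGD) \cite{SA} and symplectic gradient
adjustment (SGA) \cite{Balduzzi} use mixed second derivatives. In particular,
SGA replaces $F$ by
\[
\Gamma_\tau=(I-\tau A)F,
\]
where $A$ is the antisymmetric part of $DF$.

Vater, Foglia, Colao and Borz\`i \cite{VFCB} study SGA and a low-rank secant
variant (LRSGA) by means of metric fixed point theory. They prove that
$\Gamma_\tau$ is cocoercive for monotone quadratic games and suitable $\tau$,
so that the SGA map with a small stepsize is nonexpansive. This is the property
that the Baillon--Haddad theorem \cite{BH} provides in convex minimization.
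They also find a nonquadratic game where it fails, and they restore it under
extra bounds on the derivative of $A$. Two questions arise. Does some better
adjustment give a nonexpansive map for all monotone games? More generally, how
fast can a method be if its iteration map has good metric properties?

We answer both questions for all deterministic methods that inspect the game
near $N$ points and do not depend on the Cartesian coordinates chosen by each
player, in dimension at least proportional to $N$. The answer to the first
question is negative. The answer to the second is contained in one inequality.
If a method reduces the error by the factor $\eps$, and its output is a
$\Lambda$-Lipschitz function of the starting point, then
\begin{equation}\label{eq:intro}
\Lambda\,\eps^{\,t-1}\cosh^N(t\gamma)\ge1\quad\text{for all }t\ge1,
\qquad\gamma=\artanh(1/\kappa).
\end{equation}
Zero-sum games already force this bound. For $t=1$, it says that no method is a
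better contraction than $N$ steps of GDA. As $t\to\infty$, it gives the
familiar speed limit $\eps\ge e^{-N\gamma}$. For $\Lambda\ge1$, the
intermediate values give
\[
N\ge\frac{\ln^2(1/\eps)}{2\gamma^2\ln(\Lambda/\eps)},
\]
and we show that GDA with an occasional averaging step attains this bound
asymptotically, including the constant. Consequently, the gain from $\kappa^2$
to $\kappa$ always brings a Lipschitz constant that is exponential in $N$. It
cannot be obtained from a nonexpansive iteration, even with auxiliary variables
and a change of metric of bounded distortion. The same holds for Nesterov's
gain from $\kappa$ to $\sqrt\kappa$ in convex minimization.

The closest earlier results concern particular methods, or methods with fixed
coefficients. Gorbunov, Loizou and Gidel \cite{GLG} show that the extragradient
operator need not be cocoercive. Attia and Koren \cite{AK21} prove that
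Nesterov's method is exponentially sensitive to its starting point.
Contractivity barriers for explicit Runge--Kutta schemes are given in
\cite{DJ,SZ}, and Lessard and Seiler \cite{LS} show that linear time-invariant
methods cannot beat gradient descent with rates certified by a sector
condition. Lower bounds on accuracy alone are well known
\cite{Nemirovsky,ZHZ,Shugart}. They use quadratic problems, on which accurate
linear methods are automatically contractions, so they do not detect the
trade-off studied here. The trade-offs in \cite{DGN,CJY} involve inexact
oracles or statistical stability and are polynomial. Finally, fast methods can
be made stable against perturbations of one prescribed size \cite{AK22,ZYKH}.
Our results show that this cannot be achieved for all sizes at once.

In Section~\ref{sec:setting}, we define the games and methods under
consideration. Section~\ref{sec:reduction} reduces an arbitrary method to a
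linear scheme that faces a different Hessian at every query.
Section~\ref{sec:lower} proves \eqref{eq:intro} and its consequences. In
Section~\ref{sec:upper}, we analyse two methods that match the lower bounds. We
end with conclusions and open problems.

\section{Monotone games and explicit methods}\label{sec:setting}

We write $w=(x,y)$, $H=DF$ and $S=(H+H^T)/2$. Norms are Euclidean or spectral.
For $0\le\mu<L$, let $\cG(\mu,L)$ be the class of games with
$f,g\in C^\infty(\R^m\times\R^n)$ and
\[
S(w)\succeq\mu I,\qquad\norm{H(w)}\le L\qquad\text{for all }w.
\]
The NE points of such a game are the zeros of $F$. There is exactly one if $F$
is strongly monotone.

For $\sigma=\pm1$, let $\cG_\sigma(\mu,L)$ be the subclass with $g=\sigma f$.
Thus $\cG_{-1}$ consists of zero-sum games, and $\cG_1$ consists of convex
minimization problems. We identify a game in $\cG_\sigma$ with $f$. With
$Z=\diag(I_m,\sigma I_n)$, we have $F=Z\nabla f$ and $H=Z\nabla^2f$.

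\begin{definition}\label{def:method}
An \emph{$N$-query method} on one of these classes assigns to each game and
each starting point $w_0$ the query points $w_1,\dots,w_N$ and the output
$w_{N+1}=T(w_0)$, subject to the following conditions.
\begin{itemize}
\item[(M1)] For $1\le k\le N+1$, a second game of the class that coincides with
the first in some neighbourhood of $\{w_1,\dots,w_{k-1}\}$ produces from $w_0$
the same points $w_1,\dots,w_k$.
\item[(M2)] Let $G(x,y)=(U_1x+b_1,U_2y+b_2)$ with $U_1,U_2$ orthogonal. Then
the game $(f\circ G^{-1},g\circ G^{-1})$ produces from $Gw_0$ the points
$Gw_1,\dots,Gw_{N+1}$.
\end{itemize}
The method is \emph{$\Lambda$-Lipschitz} if $\Lip(T)\le\Lambda$ for every game
of the class. For $\mu>0$, it has \emph{accuracy} $\eps$ if
$\norm{T(w_0)-w_*}\le\eps\norm{w_0-w_*}$ for every game and every $w_0$.
\end{definition}

By (M1), a query may reveal the losses and all their derivatives. No continuity
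is required of the rules that select the points. Condition (M2) says that the
method is coordinate-free, while allowing it to treat the players differently.
In particular, it cannot discard $w_0$ and restart from a fixed origin.

\begin{example}
Definition~\ref{def:method} covers any fixed number of steps of simultaneous or
alternating GDA, of the extragradient, optimistic, momentum and anchored
methods, and of SGA, CGD and Newton's method. It also covers LRSGA with exact
or zero initial matrices. Restarts and line searches are allowed within the
budget of $N$ queries.
\end{example}

\begin{remark}
By (M2), translating the game by $b$ changes the output to $T(w_0-b)+b$. The
Lipschitz constant of this function of $b$ is at least $\Lip(T)-1$, whereas
that of the exact equilibrium is $1$. Our lower bounds therefore also apply to
the sensitivity of a solver to the data of the game.
\end{remark}

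\section{Reduction to linear schemes}\label{sec:reduction}

In this section, we fix $\sigma$, $0\le\mu<L$, and an $N$-query method on
$\cG_\sigma(\mu,L)$. Assigning independent Jacobians to the stages of a fixed
scheme is a classical device in the stability theory of Runge--Kutta methods
\cite{BB,HS}. An adaptive method, however, could react to such a perturbation.
We avoid this by showing it two congruent copies of one run.

The set
\[
\cQ=\{Q=Q^T:\ ZQ+QZ\succ2\mu I,\ \norm Q<L\}
\]
is open and convex in the space of symmetric matrices. We call
$f\in C^\infty$ \emph{regular} if its Hessians lie in a compact subset of
$\cQ$. A regular game belongs to $\cG_\sigma(\mu,L)$ and is strongly monotone.
We first show that its Hessian can be changed freely near a point.

\begin{lemma}\label{lem:surgery}
Let $f$ be regular, $p\in\R^{m+n}$, $Q\in\cQ$ and $r>0$. There is $\zeta>0$
with the following property. For every quadratic polynomial $\phi$ with Hessian
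$Q$ and
\[
|\phi(p)-f(p)|+\norm{\nabla\phi(p)-\nabla f(p)}\le\zeta,
\]
there is a regular function that equals $\phi$ on $B_\zeta(p)$ and equals $f$
outside $B_r(p)$.
\end{lemma}

\begin{proof}
Take $p=0$. Let $\phi_0$ be the quadratic with Hessian $Q$ that has the same
value and gradient as $f$ at $0$, and put $u=\phi_0-f$. Then
$|u(w)|\le L\norm w^2$ and $\norm{\nabla u(w)}\le2L\norm w$. Choose a smooth
$\beta:\R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$.
For $s\ge1$, put $\chi(w)=\beta(s^{-1}\ln(\norm w/r))$ and $\chi(0)=1$. With
$c$ independent of $s$,
\[
\norm{\nabla\chi(w)}\le\frac{c}{s\norm w},\qquad
\norm{\nabla^2\chi(w)}\le\frac{c}{s\norm w^2}.
\]
Hence, uniformly in $w$,
\[
\nabla^2(f+\chi u)=(1-\chi)\nabla^2f+\chi Q+O(L/s).
\]
The convex combinations on the right lie in a compact subset of $\cQ$ that does
not depend on $s$. Fix $s$ so large that $f+\chi u$ is regular. The function
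$f+\chi u+\chi(\phi-\phi_0)$ is still regular if the affine function
$\phi-\phi_0$ has small coefficients. It equals $\phi$ for
$\norm w\le re^{-2s}$ and equals $f$ for $\norm w\ge r$.
\end{proof}

Fix $\lambda\in(\mu,L)$. We say that $f$ is \emph{round} at $p$ if
$H=\lambda I$ near $p$. In this case, $f$ is determined near $p$ by $f(p)$ and
$F(p)$. A \emph{rounding} of a regular $f$ at finitely many points is a regular
function that is round at these points and has the same values and gradients
there. Roundings exist by Lemma~\ref{lem:surgery}, applied on disjoint balls of
any small radius $r$. This changes $F$ by at most $2Lr$, since the change is
$2L$-Lipschitz and vanishes outside the balls.

Let $\cJ$ be the set of matrices $ZQ$, $Q\in\cQ$, in the case $m=n=1$. We let a
diagonal matrix $C=\diag(c,c')$ act on $\R^m\times\R^n$ by $C(x,y)=(cx,c'y)$.

\begin{definition}
A \emph{linear scheme} is a family of real diagonal $2\times2$ matrices
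$C_{kj}$, $1\le j<k\le N+1$. For $2\times2$ matrices $J_1,\dots,J_N$, we define
\begin{equation}\label{eq:P}
P_k=I-\sum_{j<k}C_{kj}J_jP_j,\qquad P(J_1,\dots,J_N)=P_{N+1}.
\end{equation}
\end{definition}

By induction, $P$ is affine in each argument separately.

Next, we construct a run in which the method acts as a linear scheme on
prescribed test problems. Let $m,n\ge M+N+1$. We identify each plane
$E_i=\operatorname{span}\{(e_i,0),(0,e_i)\}$ with $\R^2$, and put
\[
V=E_1\oplus\dots\oplus E_M,\qquad W=E_{M+1}\oplus\dots\oplus E_{M+N},\qquad
E=E_{M+N+1}.
\]
The space $V$ carries the test problems, $W$ makes the gradients linearly
independent, and $E$ is reserved for the perturbation.

\begin{lemma}\label{lem:run}
Let $J^1,\dots,J^M\in\cJ$, let $\xi^1,\dots,\xi^M\in\R^2$ satisfy
$\sum_l\norm{\xi^l}^2=1$, and let $\vartheta>0$. There are a regular game $f$
with $\norm{w_*}\le\vartheta$, a starting point with $\norm{w_0}=1$, and a
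linear scheme with the following properties. Here $a_j=F(w_j)$, and
$\cI\subseteq\{1,\dots,N\}$ indexes the first occurrences of the distinct query
points.
\begin{itemize}
\item[(a)] The game is round at every query point, and all $w_k$ and $a_j$ lie
in $V\oplus W$.
\item[(b)] The $x$-components of the $a_j$, $j\in\cI$, are linearly
independent, and so are their $y$-components.
\item[(c)] For $1\le k\le N+1$, we have $w_k=w_0-\sum_{j<k}C_{kj}a_j$, where
$C_{kj}=0$ for $j\notin\cI$.
\item[(d)] The $E_l$-component of $w_{N+1}$ is $P(J^l,\dots,J^l)\xi^l$ for
$l\le M$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H^0$ equal $J^l$ on $E_l$ for $l\le M$, and $\lambda I$ on $V^\perp$. Let
$w_0\in V$ have the components $\xi^l$. We use regular functions of the form
\[
\hat f(w)=\tfrac12\langle ZH^0w,w\rangle+\psi(\Pi w),
\]
where $\Pi$ is the orthogonal projection onto $W$ and $\psi\in C_c^\infty(W)$.
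Initially, $\psi=0$. The game gradient $\hat F$ maps $V\oplus W$ into itself
and has the same $V$-component as $H^0w$.

Suppose that $w_1,\dots,w_{k-1}$ are the first queries for every rounding of
$\hat f$ at these points, and that they satisfy (c) with $a_j=\hat F(w_j)$.
Suppose also that (b) holds so far, even for the projected vectors $\Pi a_j$.
By (M1), all these roundings produce the same next point $w_k$.

Let $X$ and $Y$ be the spans of the $x$- and $y$-components of the $a_j$,
$j<k$. Let $R$ equal $I$ on $X\times Y$ and $-I$ on its orthogonal complement,
and put $Gw=w_0+R(w-w_0)$. Then $G$ fixes $w_0,\dots,w_{k-1}$. Near $w_j$, a
rounding equals
\[
\hat f(w_j)+\langle Za_j,w-w_j\rangle
+\tfrac\lambda2\langle Z(w-w_j),w-w_j\rangle,
\]
and this function is invariant under $G$. Hence (M1) and (M2) give $Gw_k=w_k$.
Thus $w_k-w_0\in X\times Y$, which is (c).

If $k=N+1$, or if $w_k$ repeats a query, we leave $\psi$ unchanged. Otherwise,
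$\Pi w_k\ne\Pi w_j$ for $1\le j<k$, because $\Pi$ is injective on $X\times Y$.
We add to $\psi$ a small bump supported near $\Pi w_k$ and away from these
$\Pi w_j$. This keeps $\hat f$ regular, preserves all earlier values and
gradients, and changes $\Pi a_k$ by any sufficiently small vector of $W$ that
we choose. Each player has $N$ coordinates in $W$, so a generic choice
preserves the linear independence. This completes the induction.

Let $f$ be a rounding of the final $\hat f$ at all query points. Then (a)--(c)
hold. The $E_l$-component of $a_j$ is $J^l$ times that of $w_j$, so (c) and
\eqref{eq:P} give (d). Finally, small bumps and small rounding radii make
$\sup_w\norm{F(w)-H^0w}$ as small as we wish. This supremum bounds
$\norm{H^0w_*}$, and $H^0$ is invertible. Hence we can arrange
$\norm{w_*}\le\vartheta$.
\end{proof}

Property (d) involves $P$ only for equal arguments. The Lipschitz constant of
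the method controls $P$ for all arguments.

\begin{lemma}\label{lem:tilt}
Suppose that $\Lip(T)\le\Lambda$ for every regular game. Then the scheme of
Lemma~\ref{lem:run} satisfies
\[
\norm{P(J_1,\dots,J_N)}\le\Lambda\qquad\text{for all }
J_1,\dots,J_N\in\overline{\cJ}.
\]
\end{lemma}

\begin{proof}
By continuity, we may take $J_k\in\cJ$. Fix a unit vector $\xi\in E$. By (b),
there is a linear map $\Omega:V\oplus W\to E$ of the form
$\Omega(x,y)=(\langle u,x\rangle,\langle v,y\rangle)$ such that
\[
\Omega a_j=J_jP_j\xi,\qquad j\in\cI.
\]
Since $\Omega$ commutes with the $C_{kj}$, property (c) and \eqref{eq:P} give
\begin{equation}\label{eq:Omega}
\xi+\Omega(w_k-w_0)=P_k\xi,\qquad1\le k\le N+1.
\end{equation}

For small $\delta>0$, put $D=(I-\delta^2\Omega^T\Omega)^{1/2}$ on $V\oplus W$.
The maps $D\pm\delta\Omega$ are isometries that act separately on the two
players. Extend them to block-diagonal orthogonal matrices $R_\pm$, and set
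\[
G_\pm w=w_0\pm\delta\xi+R_\pm(w-w_0),\qquad c_k=w_0+D(w_k-w_0).
\]
By \eqref{eq:Omega},
\begin{equation}\label{eq:copies}
G_\pm w_k=c_k\pm\delta P_k\xi.
\end{equation}
For $k\in\cI$, the game $f\circ G_\pm^{-1}$ is round at this point. Its value
there is $f(w_k)$, and its game gradient is
$R_\pm a_k=Da_k\pm\delta J_kP_k\xi$.

We now realize the data for both signs in a single game. For $k\in\cI$, let
$H_k$ equal $J_k$ on $E$ and $\lambda I$ on $E^\perp$, so that $ZH_k\in\cQ$.
Define
\[
\phi_k(w)=f(w_k)-\tfrac{\delta^2}2\langle ZJ_kP_k\xi,P_k\xi\rangle
+\langle ZDa_k,w-c_k\rangle+\tfrac12\langle ZH_k(w-c_k),w-c_k\rangle.
\]
Since $ZDa_k\perp E$, this quadratic has the required value and game gradient
at both points \eqref{eq:copies}. As $\delta\to0$, both points tend to $w_k$,
and the value and gradient of $\phi_k$ at $w_k$ tend to those of $f$. The
Hessian of $\phi_k$ does not depend on $\delta$.

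Apply Lemma~\ref{lem:surgery} on fixed disjoint balls around the $w_k$,
$k\in\cI$. For small $\delta$, we obtain a regular game that equals $\phi_k$
near both points $G_\pm w_k$, for every $k\in\cI$. Let $\tilde f$ be a rounding
of this game at all these points.

For each sign, $\tilde f$ coincides with $f\circ G_\pm^{-1}$ near
$G_\pm w_1,\dots,G_\pm w_N$. By (M1) and (M2), the map $T$ of the game
$\tilde f$ satisfies
\[
T(w_0\pm\delta\xi)=G_\pm w_{N+1}=c_{N+1}\pm\delta P_{N+1}\xi.
\]
Therefore $\norm{P_{N+1}\xi}\le\Lambda$.
\end{proof}

\section{Metric analysis of explicit methods}\label{sec:lower}

Our first consequence is that the failure of cocoercivity found for SGA in
\cite{VFCB} cannot be repaired by another explicit adjustment.

\begin{theorem}\label{thm:BH}
Let $m,n\ge N+2$. Suppose that an $N$-query method on $\cG_{-1}(0,L)$ has a
nonexpansive map $T$ for every strongly monotone game of the class. Then, for
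one of these games, $T$ has a fixed point that is not an NE.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:run} and~\ref{lem:tilt} with $M=1$, $\vartheta=1/2$ and
$\Lambda=1$. The set $\overline{\cJ}$ contains $0$ and $\pm LK$, where
$K=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Taking
$J_j=\pm LK$ and all other arguments zero gives
$\norm{I\mp LC_{N+1,j}K}\le1$. By the parallelogram identity, $C_{N+1,j}=0$.
This holds for every $j$, so $T(w_0)=w_0$. But
$\norm{w_0}=1>\norm{w_*}$.
\end{proof}

Recall that a field $\Gamma$ is $\beta$-cocoercive exactly when
$I-2\beta\Gamma$ is nonexpansive. Thus no field for which this map is an
$N$-query method can have the same zeros as $F$ and be $\beta$-cocoercive
throughout $\cG_{-1}(0,L)$.

We turn to the quantitative result. Let $\mu>0$ and $\kappa=L/\mu$, and define
\[
\gamma=\artanh(1/\kappa)\quad\text{if }\sigma=-1,\qquad
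\gamma=2\artanh(1/\sqrt\kappa)\quad\text{if }\sigma=1.
\]
Then $1/\cosh\gamma$ equals $\sqrt{1-\kappa^{-2}}$ and
$(\kappa-1)/(\kappa+1)$, respectively. These are the standard contraction
factors of $I-\eta F$ for $\eta=\mu/L^2$ and for $\eta=2/(L+\mu)$.

\begin{theorem}\label{thm:main}
Let $m,n\ge3N+3$, and consider a $\Lambda$-Lipschitz $N$-query method on
$\cG_\sigma(\mu,L)$.
\begin{itemize}
\item[(a)] We have $\Lambda\ge(\cosh\gamma)^{-N}$. This bound is attained by
$N$ steps of GDA.
\item[(b)] If the method has accuracy $\eps>0$, then
\begin{equation}\label{eq:main}
\Lambda\,\eps^{\,t-1}\cosh^N(t\gamma)\ge1\qquad\text{for all }t\ge1.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\mu<\mu'<L'<L$, and let $\gamma'$ be the value of $\gamma$ for the
ratio $L'/\mu'$. It suffices to prove the inequalities with $\gamma'$, and then
to let $\mu'\to\mu$ and $L'\to L$. Define $J_\pm\in\cJ$ by
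\[
J_\pm=\mu'I\pm\nu K,\quad\nu=\sqrt{L'^2-\mu'^2},\quad\text{if }\sigma=-1;
\qquad J_+=L'I,\quad J_-=\mu'I,\quad\text{if }\sigma=1.
\]
For $z\in\mathbb C$, put
\[
J(z)=\cos^2(z/2)\,J_++\sin^2(z/2)\,J_-.
\]
For real $z$, this matrix belongs to $\cJ$. It is singular at a point $z_0$
with $\operatorname{Im}z_0=\gamma'$. Indeed, for $\sigma=-1$ we have
$\det J(z)=\mu'^2+\nu^2\cos^2z$ and $\sinh\gamma'=\mu'/\nu$, so we take
$z_0=\pi/2+i\gamma'$. For $\sigma=1$, we have
$\cosh\gamma'=(L'+\mu')/(L'-\mu')$, and we take $z_0=\pi+i\gamma'$. Let
$e\in\mathbb C^2$ be a unit vector with $J(z_0)e=0$.

For any scheme provided by Lemma~\ref{lem:run}, the function
\[
q(z)=e^*P(J(z),\dots,J(z))\,e
\]
is a polynomial of degree at most $N$ in $\cos z$. At $z_0$, the recursion
\eqref{eq:P} gives $P_ke=e$ for all $k$, and hence $q(z_0)=1$.

Since $P$ is affine in each argument, we can expand $P(J(z),\dots,J(z))$ in the
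$2^N$ matrices $P(J_\pm,\dots,J_\pm)$. The coefficients are products of $N$
factors $\cos^2(z/2)$ or $\sin^2(z/2)$. Using Lemma~\ref{lem:tilt} and the
identity $|\cos(z/2)|^2+|\sin(z/2)|^2=\cosh(\operatorname{Im}z)$, we obtain
\begin{equation}\label{eq:growth}
|q(z)|\le\Lambda\cosh^N(\operatorname{Im}z).
\end{equation}
Taking $z=z_0$ proves (a), and also (b) for $t=1$.

Now let $t>1$, and consider the strip $0<\operatorname{Im}z<t\gamma'$. Its
harmonic measure at $z_0$ gives mass $1/t$ to the upper boundary. On the real
axis, it equals $(1-1/t)\omega$, where $\omega$ is a probability measure with
positive density. This measure does not depend on the scheme. The function $q$
is entire and bounded on the closed strip. By subharmonicity of $\ln|q|$,
estimate \eqref{eq:growth} and Jensen's inequality,
\begin{equation}\label{eq:two}
0=\ln|q(z_0)|\le\frac{t-1}{2t}\ln\int|q|^2\,d\omega
+\frac1t\ln\bigl(\Lambda\cosh^N(t\gamma')\bigr).
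\end{equation}

It remains to choose the test problems. Gaussian quadrature for the image of
$\omega$ under the cosine gives real numbers $\theta_1,\dots,\theta_{N+1}$ and
positive weights $\omega_l$ such that
$\int p(\cos\theta)\,d\omega=\sum_l\omega_l\,p(\cos\theta_l)$ for every
polynomial $p$ of degree at most $2N$. Apply Lemma~\ref{lem:run} with
$M=2N+2$. Each matrix $J(\theta_l)$ is used twice, with the vectors
$\sqrt{\omega_l}\operatorname{Re}e$ and $\sqrt{\omega_l}\operatorname{Im}e$.
Since $P$ is real for real arguments, property (d) gives
\[
\int|q|^2\,d\omega
\le\sum_l\omega_l\norm{P(J(\theta_l),\dots,J(\theta_l))e}^2
\le\norm{w_{N+1}}^2.
\]
The accuracy of the method gives
$\norm{w_{N+1}}\le\vartheta+\eps(1+\vartheta)$. We insert this in
\eqref{eq:two} and let $\vartheta\to0$ to obtain \eqref{eq:main}.
\end{proof}

In the rest of the paper, we use the abbreviations
\[
\alpha=\ln(1/\eps),\qquad\ell=\ln(\Lambda/\eps).
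\]

\begin{corollary}\label{cor:lower}
In Theorem~\ref{thm:main}(b), let $\eps<1\le\Lambda$. Then
\begin{equation}\label{eq:lower}
N\ge\max\Bigl\{\frac\alpha\gamma,\ \frac{\alpha^2}{2\gamma^2\ell}\Bigr\}.
\end{equation}
\end{corollary}

\begin{proof}
Inequality \eqref{eq:main} reads $N\ln\cosh(t\gamma)\ge t\alpha-\ell$. For the
first bound, use $\ln\cosh u\le u$ and let $t\to\infty$. For the second, use
$\ln\cosh u\le u^2/2$ and take $t=2\ell/\alpha\ge2$.
\end{proof}

In particular, suppose that a method runs at a fraction $v$ of the speed limit,
that is, $\alpha=vN\gamma$. If $v>2\gamma$, then \eqref{eq:lower}, applied with
$\max\{\Lambda,1\}$, gives
\[
\Lambda\ge\exp\bigl(Nv(v/2-\gamma)\bigr).
\]
For large $\kappa$, every method of optimal order is therefore exponentially
sensitive.

\begin{example}
Consider zero-sum games with $\kappa=10^3$ and $\eps=10^{-6}$. A method with
$10^5$ queries has $\Lambda>10^{400}$. A nonexpansive method needs more than
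$6.9\cdot10^6$ queries.
\end{example}

\begin{remark}
The second bound in \eqref{eq:lower} is the first one with $N$ replaced by
$\sqrt{2N\ell}$. The scale $\sqrt N$ arises because $\cosh^N$ is the moment
generating function of a simple random walk, as in Carne's estimate for Markov
chains \cite{Carne}. A similar use of the three-lines principle appears in
statistical estimation \cite{PSW}.
\end{remark}

Auxiliary variables and problem-dependent metrics do not remove the
obstruction.

\begin{corollary}
Consider, in every dimension, an iteration $s_{k+1}=\Phi(s_k)$ on an arbitrary
state space, with $s_0=\iota(w_0)$ and output $\pi(s_k)$. Assume that
$\pi\circ\Phi^k\circ\iota$ is a $(pk+p_0)$-query method on $\cG_\sigma(\mu,L)$.
Suppose that, for each game, the state space has a metric in which $\Phi$ is
nonexpansive and $\Lip(\iota)\Lip(\pi)\le\Lambda$, and that
\[
\norm{\pi(s_k)-w_*}\le\Lambda e^{-\rho pk}\norm{w_0-w_*}.
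\]
If $\Lambda\ge1$, $\rho>0$, $p\ge1$ and $p_0$ do not depend on the game or the
dimension, then $\rho\le2\gamma^2$.
\end{corollary}

\begin{proof}
For large $k$, apply \eqref{eq:lower} with $N=pk+p_0$, $\ell=\rho pk$ and
$\alpha=\ell-\ln\Lambda$. Divide by $pk$ and let $k\to\infty$.
\end{proof}

Thus the rate per query of such an iteration is $O(\kappa^{-2})$ for games and
$O(\kappa^{-1})$ for minimization. Next, we consider guarantees that do not
involve $\mu$.

\begin{corollary}\label{cor:sub}
Let $N\ge1$, $m,n\ge3N+3$ and $\Lambda\ge1$. Consider a $\Lambda$-Lipschitz
$N$-query method on $\cG_\sigma(0,L)$, and suppose that the estimate below
holds, with $r>0$, for all $w_0$ and all strongly monotone games of the class.
\begin{itemize}
\item[(a)] If $\sigma=-1$ and $\norm{F(T(w_0))}\le rL\norm{w_0-w_*}$, then
$r\ge1/\bigl(5\sqrt{N(1+\ln\Lambda)}\bigr)$.
\item[(b)] If $\sigma=1$ and $f(T(w_0))-f(w_*)\le rL\norm{w_0-w_*}^2$, then
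$r\ge1/\bigl(200N(1+\ln\Lambda)\bigr)$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $\mu=\mathrm erL$ in (a) and $\mu=2\mathrm e^2rL$ in (b). If $\mu\ge L$,
the claim is immediate. Otherwise, strong monotonicity shows that the method
has accuracy $1/\mathrm e$ on $\cG_\sigma(\mu,L)$. By \eqref{eq:lower},
$\gamma\ge u:=(2N(1+\ln\Lambda))^{-1/2}$. This means $\mathrm er\ge\tanh u$ in
(a), and $2\mathrm e^2r\ge\tanh^2(u/2)$ in (b). Both claims follow from
$\tanh s\ge0.85s$ for $0\le s\le1/\sqrt2$.
\end{proof}

The residual order $N^{-1/2}$, obtained for SGA under additional assumptions in
\cite[Section~4]{VFCB}, is therefore a barrier for methods with bounded
Lipschitz constants on the whole class. The accelerated orders $N^{-1}$ in (a)
\cite{YR} and $N^{-2}$ in (b) \cite{Nesterov} force $\ln\Lambda$ to grow at
least linearly in $N$.

\begin{remark}
Our classes do not prescribe a bound on third derivatives. However, each game
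constructed above has bounded third derivatives, and the rescaling
$f\mapsto s^2f(\cdot/s)$ makes them arbitrarily small. For methods that commute
with this rescaling, as SGA, CGD and the extragradient method do with fixed
parameters, the lower bounds remain valid under any positive bound on third
derivatives.
\end{remark}

\section{Convergence analysis of two matching methods}\label{sec:upper}

In this section, we show that \eqref{eq:lower} is sharp. For games, we use the
classical fact that averaging damps rotation \cite{Bruck}. Averaging two nearby
GDA iterates loses little progress, and the Lipschitz constant of the average
is at most the larger of the two constants.

\begin{proposition}\label{prop:avg}
Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz on a real Hilbert space,
with zero $w_*$. Let $r\ge4$ be an integer and $0<\eta L\le1/(6r^2)$. Define
\[
B=I-\eta F,\qquad T=\tfrac12\bigl(B^{r^2}+B^{r^2-3r}\bigr),\qquad
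\rho=\exp\bigl(-\eta\mu(r^2-3r)\bigr).
\]
Then $\norm{T(w)-w_*}\le\rho\norm{w-w_*}$ and
$\Lip(T)\le\rho\exp(r^2\eta^2L^2/2)$.
\end{proposition}

\begin{proof}
The second estimate follows from
$\Lip(B)^2\le1-2\eta\mu+\eta^2L^2\le\exp(-2\eta\mu+\eta^2L^2)$.

For the first, let $u_j=B^jw$ and $h=\eta\norm{F(w)}$. From
$\norm{F(u_{j+1})-F(u_j)}\le\eta L\norm{F(u_j)}$, we obtain
\[
\norm{F(u_j)-F(w)}\le\bigl((1+\eta L)^j-1\bigr)\norm{F(w)}
\le\tfrac15\norm{F(w)},\qquad j\le r^2.
\]
Hence $\norm{u_{r^2}-u_{r^2-3r}}\ge\frac{12}5rh$. Moreover, for $j<r^2$,
\[
\norm{u_{j+1}-w_*}^2\le(1-2\eta\mu)\norm{u_j-w_*}^2+\tfrac{36}{25}h^2.
\]
Thus both $u_{r^2}$ and $u_{r^2-3r}$ have squared distance at most
$\rho^2\norm{w-w_*}^2+\frac{36}{25}r^2h^2$ from $w_*$. The parallelogram
identity now gives
\[
\norm{T(w)-w_*}^2\le\rho^2\norm{w-w_*}^2+\tfrac{36}{25}r^2h^2
-\tfrac14\bigl(\tfrac{12}5rh\bigr)^2=\rho^2\norm{w-w_*}^2.\qedhere
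\]
\end{proof}

For minimization, we apply Nesterov's momentum to blocks of gradient steps, in
the spirit of \cite{LMH}. The convergence argument is the standard one
\cite{Tseng08}.

\begin{proposition}\label{prop:block}
For every integer $s\ge1$, there is a method on $\cG_1(\mu,L)$ with accuracy
$1/2$, at most $4\sqrt{\kappa s}$ queries, and Lipschitz constant at most
$\exp(5\sqrt{\kappa/s})$.
\end{proposition}

\begin{proof}
The map $B=I-\nabla f/L$ is nonexpansive and does not increase $f$. It
satisfies $f(Bv)\le f(u)+\frac L2(\norm{v-u}^2-\norm{Bv-u}^2)$ for all $u,v$.
Summing over $s$ steps gives
\begin{equation}\label{eq:block}
f(B^sv)\le f(u)+\frac L{2s}\bigl(\norm{v-u}^2-\norm{B^sv-u}^2\bigr).
\end{equation}
Starting from $u_0=z_0=w_0$, with $\theta_k=2/(k+2)$, define
\[
v_k=(1-\theta_k)u_k+\theta_kz_k,\qquad u_{k+1}=B^sv_k,\qquad
z_{k+1}=z_k+(u_{k+1}-v_k)/\theta_k.
\]
Let $\Delta_k=f(u_k)-f(w_*)$. Taking $v=v_k$ and
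$u=(1-\theta_k)u_k+\theta_kw_*$ in \eqref{eq:block}, we obtain
\[
\frac{(k+2)^2}4\Delta_{k+1}\le\frac{k(k+2)}4\Delta_k
+\frac L{2s}\bigl(\norm{z_k-w_*}^2-\norm{z_{k+1}-w_*}^2\bigr).
\]
Summation and strong convexity give
$\norm{u_k-w_*}^2\le4\kappa\norm{w_0-w_*}^2/(s(k+1)^2)$ for $k\ge1$.

If $s\le16\kappa$, we output $u_k$ with $k=\lfloor4\sqrt{\kappa/s}\rfloor\ge1$.
Since $v_j=u_j+\frac{j-1}{j+2}(u_j-u_{j-1})$ for $j\ge1$, the map
$w_0\mapsto u_k$ is $3^k$-Lipschitz, and $4\ln3<5$. If $s>16\kappa$, the map
$B^{\lceil\kappa\rceil}$ has all the required properties, because
$\Lip(B)\le1-1/\kappa$.
\end{proof}

We can now state the complexity. For a class of games, let $\cN$ be the least
$N$ such that, in every dimension, some $N$-query method on the class has
accuracy $\eps$ and is $\Lambda$-Lipschitz. The symbol $\asymp$ denotes
equality up to absolute constant factors.

\begin{theorem}\label{thm:complexity}
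Let $\kappa\ge2$, $0<\eps\le1/2$ and $\Lambda\ge1$.
\begin{itemize}
\item[(a)] For both $\cG(\mu,L)$ and $\cG_{-1}(\mu,L)$,
\[
\cN\asymp\kappa\ln(1/\eps)+\frac{\kappa^2\ln^2(1/\eps)}{\ln(\Lambda/\eps)}.
\]
If $\kappa\to\infty$ and $\ln\Lambda=o(\kappa\ln(1/\eps))$, then
\[
\cN=\Bigl(\frac12+o(1)\Bigr)\frac{\kappa^2\ln^2(1/\eps)}{\ln(\Lambda/\eps)}.
\]
\item[(b)] For $\cG_1(\mu,L)$,
\[
\cN\asymp\sqrt\kappa\ln(1/\eps)+\frac{\kappa\ln^2(1/\eps)}{\ln(\Lambda/\eps)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
A method on $\cG$ restricts to one on $\cG_{-1}$. All lower bounds therefore
follow from Corollary~\ref{cor:lower}. Here we use $\gamma\asymp1/\kappa$ and
$\kappa\gamma\to1$ for $\sigma=-1$, and $\gamma\asymp1/\sqrt\kappa$ for
$\sigma=1$.

For the upper bound in (a), fix $r\ge4$ and put $c=1-3/r$. Let $N$ be the
smallest multiple of $r^2$ with
\[
N\ge\max\Bigl\{\frac{6r^2\kappa\alpha}c,\
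\frac{\kappa^2\alpha^2}{2c^2\ell}\Bigr\},
\]
and take $\eta=\alpha/(c\mu N)$. Then $\eta L\le1/(6r^2)$. Apply the map of
Proposition~\ref{prop:avg} a total of $N/r^2$ times. The resulting method has
accuracy $\exp(-c\eta\mu N)=\eps$ and Lipschitz constant at most
$\eps\exp(N\eta^2L^2/2)\le\eps\exp(\ell)=\Lambda$. The choice $r=6$ gives the
first claim. In the stated limit, $\ell=o(\kappa\alpha)$, so
$N=(1+o(1))\kappa^2\alpha^2/(2c^2\ell)$ for each fixed $r$. Since $r$ is
arbitrary, the second claim follows.

For (b), let $R=\lceil\log_2(1/\eps)\rceil$, so that $\alpha\le R\le3\alpha$.
If $\ln\Lambda<5R$, then $\ell\le16\alpha$, and $\lceil\kappa\alpha\rceil$
gradient steps with stepsize $1/L$ suffice. Otherwise, $\ell\le2\ln\Lambda$. In
this case, we repeat $R$ times the method of Proposition~\ref{prop:block} with
$s=\lceil\kappa(5R/\ln\Lambda)^2\rceil$. The accuracy is $2^{-R}\le\eps$, the
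Lipschitz constant is at most $\Lambda$, and the number of queries is at most
$4R\sqrt\kappa+20R^2\kappa/\ln\Lambda$.
\end{proof}

\section{Conclusions}

We determined the joint limits of accuracy and Lipschitz continuity for
deterministic coordinate-free methods in high dimension. GDA is exactly optimal
as a contraction, and no explicit adjustment is nonexpansive on all monotone
games without creating false equilibria. Nonexpansive methods need about
$\frac12\kappa^2\ln(1/\eps)$ queries, while methods of optimal speed have
exponentially large Lipschitz constants. Hence a global analysis of a fast
method on these classes can compare its iterates with the equilibrium, but it
cannot rest on a uniformly nonexpansive comparison of two arbitrary runs.

\section{Future work}

Our proof uses (M2) in an essential way. It does not cover methods tied to a
coordinate system, or LRSGA with random dense initial matrices. The size of the
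perturbation in Lemma~\ref{lem:tilt} also depends on the method. It would be
useful to determine the complexity when stability is required only above a
prescribed scale, or when both the third derivatives and the initial distance
are bounded.

\end{document}
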